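\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\real}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\FR}{\mathrm{FR}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Concentration of Measure and a Characterisation of Entropy Contraction for Wasserstein--Fisher--Rao Gradient Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
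\maketitle

\begin{abstract}
We determine for which targets $\pi$ the Wasserstein--Fisher--Rao (WFR) gradient flow contracts the Kullback--Leibler divergence uniformly over initial distributions, and how long it takes to do so. Both questions are answered by one constant $D_\pi$, defined from a single unit of time of Langevin dynamics. The worst-case fraction of the divergence that remains at time $t$ is close to one until $t=\log D_\pi-O(1)$, and is at most $CD_\pi^2e^{-2t}$. The constants are universal, and no convexity, functional inequality or warm start is assumed. When the Hessian of the potential is bounded below, $D_\pi$ is comparable to a concentration constant of $\pi$, and it is finite exactly when $\pi$ has a spectral gap and sub-Gaussian tails. It follows that the entropy half-life of the WFR flow is, up to an additive constant, at most the logarithm of that of Langevin dynamics and at least the double logarithm of the Poincar\'e constant. Both extremes are attained. We also exhibit a target for which the WFR flow contracts at rate two although neither of its components contracts at all.
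\end{abstract}

\section{Introduction}

Suppose that we wish to sample from a density $\pi\propto e^{-V_\pi}$ on $\real^d$ whose normalising constant is unknown. Many methods for this problem follow a gradient flow of the Kullback--Leibler (KL) divergence to $\pi$. The Wasserstein geometry gives the law of the Langevin diffusion \citep{jko}, which we call the W flow. Its theory rests on an equivalence: the estimate $\KL(\mu^\W_t||\pi)\le e^{-2t/\lambda}\KL(\mu_0||\pi)$ holds for all $\mu_0$ and $t$ if and only if $\pi$ satisfies a Log-Sobolev Inequality (LSI) with constant $\lambda$ \citep{bgl}. For a multimodal target this constant is typically exponential in the height of the barriers.

The Fisher--Rao geometry gives a birth--death equation, the FR flow. It does not feel barriers, but it cannot put mass where there is none. The Wasserstein--Fisher--Rao (WFR) flow runs the two mechanisms together, and was proposed for multimodal sampling by \citet{lln}. No counterpart of the equivalence above is known for it. Some estimates assume that $\mu_0/\pi$ has a pointwise lower bound, so that every mode has been found in advance \citep{lln,lsw}. Others rely on the LSI and inherit its constant \citep{mz}. Recently \citet{cp} obtained a rate to which both components contribute, for strongly log-concave $\pi$ and $\mu_0$ under further curvature conditions. They leave open what survives for weakly log-concave, non-convex and multimodal targets. \citet{mz} ask more broadly for precise conditions that play the role of the LSI in these geometries.

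Here we give such a condition for the WFR flow $(\mu_t)$ of the KL. The object of study is the contraction coefficient and its half-life,
\begin{align}
\label{eq:eta}
\eta(t):=\sup_{\mu_0}\frac{\KL(\mu_t||\pi)}{\KL(\mu_0||\pi)},\qquad t_{1/2}:=\inf\{t\geq0:\eta(t)\le 1/2\},
\end{align}
where the supremum is over all $\mu_0$ with $0<\KL(\mu_0||\pi)<\infty$. The paper makes three contributions.
\begin{itemize}
\item We introduce an \emph{exploration constant} $D_\pi\in[1,\infty]$ and prove that, for every target and every $t\geq0$,
\begin{align}
\label{eq:headline}
1-C\left(\frac{e^t}{D_\pi}\right)^{1/4}\le\eta(t)\le C\left(\frac{D_\pi}{e^t}\right)^{2},
\end{align}
with $C$ universal (Section~\ref{sec:conv}). Hence $t_{1/2}=\log D_\pi+O(1)$, and either $\eta\equiv1$ or $\eta$ decays at rate at least two. For $t\ge1$ the upper bound also controls the symmetrised KL, from any initial density.
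\item We show that, under a lower curvature bound, $D_\pi$ is governed by concentration of measure rather than by isoperimetry (Section~\ref{sec:explore}). For example, any mixture of the Gaussians $\mathcal N(z,\varepsilon I)$ with $|z|\le r$ and $\varepsilon\le1$ has $D_\pi\le C(1+r^2/\varepsilon)$, whatever the dimension, the number of modes and their weights.
\item We quantify the acceleration due to birth--death. Up to additive constants, $t_{1/2}$ lies between the double logarithm of the Poincar\'e constant and the logarithm of the half-life of the W flow (Corollary~\ref{cor:speed}).
\end{itemize}
Both halves of \eqref{eq:headline} rest on a monotonicity formula for the WFR flow which needs no curvature (Proposition~\ref{prop:mono}).

\textbf{Notation}
Throughout, $V_\pi\in C^2(\real^d)$ and $e^{-V_\pi}$ is integrable. Measures are identified with their densities, $\|\cdot\|_p$ is the norm of $L^p(\pi)$, and $H^1$ is the Sobolev space weighted by $\pi$. The letter $C$ denotes a universal constant which may change from line to line, and $O(1)$ is a quantity bounded by such a constant. We write $\cL=\Delta-\nabla V_\pi\cdot\nabla$ and $P_t=e^{t\cL}$ for the Langevin generator and semigroup, and $\log_-y=\max(-\log y,0)$. Jeffreys' divergence and the R\'enyi divergence of order $1/2$ are
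\[
J(\mu,\pi)=\KL(\mu||\pi)+\KL(\pi||\mu),\qquad R(\mu,\pi)=-2\log\int\sqrt{\mu\pi}\,dx .
\]
The latter is finite for every density $\mu$, and $R(\mu,\pi)\le\KL(\mu||\pi)$ by Jensen's inequality. With $\mathcal I(\mu||\pi)=\int|\nabla\log(\mu/\pi)|^2d\mu$, the Log-Sobolev constant $\lambda_\pi$ and the Poincar\'e constant $c_\pi$ are the best constants, possibly infinite, in $\KL(\mu||\pi)\le\frac{\lambda_\pi}{2}\mathcal I(\mu||\pi)$ and $\Var_\pi(\varphi)\le c_\pi\int|\nabla\varphi|^2d\pi$. We often use the Gibbs variational inequality
\begin{align}
\label{eq:gibbs}
\int\psi\,d\nu\le\KL(\nu||\pi)+\log\int e^\psi d\pi .
\end{align}

\section{Wasserstein--Fisher--Rao Gradient Flow}
\label{sec:flow}

The WFR flow of $\KL(\cdot||\pi)$ on probability measures is the equation \citep{lln}
\begin{align}
\label{eq:wfr}
\partial_t\mu_t=\nabla\cdot\left(\mu_t\nabla\log\frac{\mu_t}{\pi}\right)-\mu_t\left(\log\frac{\mu_t}{\pi}-\KL(\mu_t||\pi)\right).
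\end{align}
The first term alone gives the W flow $\mu^\W_t=\pi P_t(\mu_0/\pi)$, and the second gives the FR flow $\mu_t^\FR\propto\pi(\mu_0/\pi)^{e^{-t}}$. We define $\eta^\W$, $\eta^\FR$ and $t^\W_{1/2}$ as in \eqref{eq:eta}. Every conditioned measure $\pi(\cdot|A)$ is stationary for the FR flow, so $\eta^\FR\equiv1$ for all targets. Along \eqref{eq:wfr},
\begin{align}
\label{eq:diss}
\frac{d}{dt}\KL(\mu_t||\pi)=-\mathcal I(\mu_t||\pi)-\Var_{\mu_t}\left(\log\frac{\mu_t}{\pi}\right).
\end{align}

Dropping the variance in \eqref{eq:diss} gives $\eta(t)\le e^{-2t/\lambda_\pi}$ \citep[see][Theorem 4.4]{mz}. To our knowledge, this is the best bound on $\eta$ in the literature. If instead $\mu_0\ge e^{-M}\pi$, then \citet[Theorem 2.4 and Remark 2.6]{lsw} show that
\begin{align}
\label{eq:lsw}
\KL(\mu_t||\pi)\le Me^{-t}+e^{-t+Me^{-t}}\KL(\mu_0||\pi).
\end{align}
When also $\KL(\mu_0||\pi)\le1$, \citet{lln} obtain the rate $2-3\delta$ after time $\log(M/\delta^3)$. For the FR flow, the lower bound on $\mu_0/\pi$ may be allowed to decay at infinity \citep{chen}, and \citet{dep} identify the asymptotic rate as $2$. These estimates look independent of the target because the cost of finding the modes is contained in $M$. None of them applies to $\mu_0=\pi(\cdot|A)$. \citet{dhs} prove a target-independent contraction for the implicit discretisation of the non-conservative WFR flow, but its rate vanishes with the step size.

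\citet{cp} turn to Jeffreys' divergence, which behaves better than the KL in the Fisher--Rao geometry \citep{carrillo}. Under their assumptions $\mu_t$ stays strongly log-concave, and
\begin{align}
\label{eq:cp}
J(\mu_t,\pi)\le e^{-(1+\alpha_\pi)t}J(\mu_0,\pi),\qquad\text{where }\nabla^2V_\pi\succeq\alpha_\pi I .
\end{align}
We take from their work the idea that $\KL(\pi||\mu)$ is the quantity to follow. It is infinite when $\mu_0$ misses part of the target. Our question is how small the W flow makes it in one unit of time.

It is convenient to remove the nonlocal term from \eqref{eq:wfr}. If $f_0\propto\mu_0/\pi$ and
\begin{align}
\label{eq:unnorm}
\partial_tf_t=\cL f_t-f_t\log f_t,
\end{align}
then $\mu_t=\pi f_t/\int f_t\,d\pi$ solves \eqref{eq:wfr}. Let $\cB$ be the set of measurable functions that are bounded above and bounded away from zero. The following lemma, proved in Appendix~\ref{app:basic}, defines the flow for every initial density.

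\begin{lemma}[Solution operator]
\label{lem:basic}
The solution operators $S_t$ of \eqref{eq:unnorm} on $\cB$ extend uniquely to continuous maps on the non-negative functions in $L^1(\pi)$. They form an order-preserving semigroup, and for $c>0$
\begin{align}
\label{eq:sandwich}
S_t(cf)=c^{e^{-t}}S_tf,\qquad P_t\big(f^{e^{-t}}\big)\le S_tf\le(P_tf)^{e^{-t}} .
\end{align}
Every bounded non-negative weak solution of \eqref{eq:unnorm} has the form $S_tf$, and $\KL(\mu_t||\pi)$ is non-increasing along $\mu_t\propto\pi S_tf$.
\end{lemma}

In particular $\eta$ is non-increasing and $\eta\le1$. Combining \eqref{eq:sandwich} with Jensen's inequality gives
\begin{align}
\label{eq:conseq}
S_t\one_A\ge P_t\one_A,\qquad \log S_tf\ge e^{-t}P_t\log f,\qquad \|S_tf\|_{e^t}\le\|f\|_1^{e^{-t}} .
\end{align}
By the semigroup property, $e^t\int\log S_tf\,d\pi$ is therefore non-decreasing in $t$, and $e^t\log\int S_tf\,d\pi$ is non-increasing.

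\section{Exploration and concentration of measure}
\label{sec:explore}

For a Borel set $A$ put $h(A):=\log(1/\pi(A))$. The \emph{exploration constant} of $\pi$ is
\begin{align}
\label{eq:D}
D_\pi:=\sup_{0<\pi(A)<1}\frac{-\int\log P_1\one_A\,d\pi}{h(A)}
=1+\sup_{\mu_0=\pi(\cdot|A)}\frac{\KL(\pi||\mu_1^\W)}{\KL(\mu_0||\pi)} .
\end{align}
It involves only the linear semigroup. If the diffusion reaches a mode within unit time with probability $e^{-H}$, that mode contributes a term of order $H$ to $D_\pi$, rather than $e^H$. Finiteness of $D_\pi$ is a weak form of reverse hypercontractivity. It is the restriction to indicator functions of the dual form of the entropic Talagrand inequality of \citet[Theorem 2.3]{cr}.

Our first result says that whatever the flow reaches by time $t$, it has already reached by any earlier time $s$, at a controlled cost in log-density. We treat the W flow ($\kappa=0$) and the WFR flow ($\kappa=1$) together.

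\begin{proposition}[Monotonicity formula]
\label{prop:mono}
Let $f\ge0$ with $\|f\|_2\le1$. Put $f_t=P_tf$ and $\tau(t)=t$ if $\kappa=0$, and put $f_t=S_tf$ and $\tau(t)=e^t-1$ if $\kappa=1$. For every probability measure $\nu$ with $\KL(\nu||\pi)<\infty$, the function
\[
t\longmapsto\tau(t)\left(\frac12\KL(\nu||\pi)-\int\log f_t\,d\nu\right)
\]
takes values in $[0,\infty]$ and is non-decreasing on $(0,\infty)$.
\end{proposition}

\begin{proof}
We give the computation for $f\in\cB$ in the domain of $\cL$ with $\cL f$ bounded. Appendix~\ref{app:mono} justifies it and removes this restriction. Let $u=\log f_t$ and $n=\partial_tu$, so that $n=\cL u+|\nabla u|^2-\kappa u$. With $\Box:=\partial_t-\cL-2\nabla u\cdot\nabla$, we have
\[
\Box u=-|\nabla u|^2-\kappa u,\qquad\Box n=-\kappa n .
\]
Let $b(t)=e^{-\kappa t}\tau(t)$, which satisfies $b'=1-\kappa b$, and set $m=u+bn$. Then
\[
\Box m=-|\nabla u|^2-\kappa u+(1-2\kappa b)n=\cL u-2\kappa m .
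\]
Integration by parts shows that $\int e^{2m}(\cL u+2\nabla u\cdot\nabla m)\,d\pi=0$. Hence $E(t):=\int e^{2m}d\pi$ satisfies
\[
E'=-4\int e^{2m}|\nabla m|^2d\pi-2\kappa\int 2m\,e^{2m}d\pi\le-2\kappa(E-1),
\]
where we used $y\log y\ge y-1$. Since $E(0)=\|f\|_2^2\le1$, we get $E(t)\le1$ for all $t$. By \eqref{eq:gibbs}, $\int m\,d\nu\le\frac12\KL(\nu||\pi)$. Finally, $\tau'=e^{\kappa t}$ and $\partial_t(\tau u)=e^{\kappa t}m$. The function in the statement thus vanishes at $t=0$ and has derivative $e^{\kappa t}\big(\frac12\KL(\nu||\pi)-\int m\,d\nu\big)\ge0$.
\end{proof}

\begin{remark}
For $\kappa=0$, Proposition~\ref{prop:mono} is a dual version of the known monotonicity in $t$ of $t$ times the entropic transport cost; see \citet[Remark 2.1]{cr} and \citet{ct}. The factor $1/2$ reflects the conjugation by $\sqrt\pi$, which also underlies Lemma 1 of \citet{cp}. The point here is that the formula survives the birth--death term, whose only effect is to replace the clock $t$ by $e^t-1$.
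\end{remark}

The next lemma shows that it is enough for the diffusion to reach some measure of slightly smaller entropy, instead of $\pi$ itself. It also upgrades the first moment in \eqref{eq:D} to a second moment. The proof, in Appendix~\ref{app:chain}, fits infinitely many small gains into one unit of time.

\begin{lemma}[Partial exploration suffices]
\label{lem:chain}
Let $0<\delta\le1$ and $B\ge1$. Suppose that for every $A$ with $0<\pi(A)<1$ there is a probability measure $\nu$ such that
\begin{align}
\label{eq:partial}
\KL(\nu||\pi)\le(1-\delta)h(A),\qquad-\int\log P_s\one_A\,d\nu\le\frac{B}{s}h(A)\quad\text{for all }0<s\le1 .
\end{align}
Then $\|\log P_1\one_A\|_p\le2050\,B\delta^{-4}\max\{h(A),h(A)^{1/p}\}$ for all such $A$ and $p\in\{1,2\}$. In particular, $D_\pi\le2050\,B\delta^{-4}$.
\end{lemma}

We now compare $D_\pi$ with a quantity that involves no dynamics, the \emph{concentration constant}
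\begin{align}
\label{eq:sigma}
\sigma_\pi^2:=\sup_{0<\pi(A)<1}\frac{\int\dist(x,A)^2\,\pi(dx)}{2h(A)} .
\end{align}
Talagrand's inequality $W_2^2(\mu,\pi)\le2c\,\KL(\mu||\pi)$, applied to $\mu=\pi(\cdot|A)$ as in \citet{marton} and \citet{talagrand}, gives $\sigma_\pi^2\le c$. Hence $\sigma_\pi^2\le\lambda_\pi$ by \citet{ov}. In the other direction, the choice $A=\{\dist(\cdot,G)\ge r\}$ gives
\begin{align}
\label{eq:conc}
\pi\big(\dist(\cdot,G)\ge r\big)\le e^{-r^2/(4\sigma_\pi^2)}\qquad\text{whenever }\pi(G)\ge1/2 .
\end{align}
The constant $\sigma_\pi$ sees the distance between modes and not the barriers between them. To bound $D_\pi$ from above we therefore need some control on the barriers.

\begin{assumption}
\label{ass:curv}
There are $K,\ell\ge0$ such that, for all $x,y\in\real^d$,
\[
\langle\nabla V_\pi(x)-\nabla V_\pi(y),x-y\rangle\ge-K|x-y|^2-\ell|x-y| .
\]
\end{assumption}

This holds with $\ell=0$ when $\nabla^2V_\pi\succeq-KI$, and it is stable under Lipschitz perturbations of $V_\pi$. Neither $K$ nor $\ell$ is required to be small. The following theorem is proved in Appendix~\ref{app:geom}.

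\begin{theorem}[Exploration is governed by concentration]
\label{thm:geom}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For every target, $\sigma_\pi^2\le2D_\pi-1$ and $c_\pi\le8e^{4D_\pi}$.
\item Under Assumption~\ref{ass:curv}, $D_\pi\le5+8(1+K)\sigma_\pi^2+6\ell\sigma_\pi$.
\item Under Assumption~\ref{ass:curv}, $D_\pi<\infty$ if and only if $c_\pi<\infty$ and $\int e^{a|x|^2}d\pi<\infty$ for some $a>0$.
\end{enumerate}
\end{theorem}

\begin{example}[Multimodal targets]
\label{ex:mix}
Let $V_\pi=U+W$, where $\nabla^2U\succeq\alpha I$ with $\alpha>0$ and $|\nabla W|\le\Lambda$. Assumption~\ref{ass:curv} holds with $K=0$ and $\ell=2\Lambda$. Drive the Langevin diffusions for $\pi$ and for $\pi'\propto e^{-U}$ by the same Brownian motion from the same point. Their distance $\rho$ satisfies $\dot\rho\le-\alpha\rho+\Lambda$. Letting $t\to\infty$ yields $X\sim\pi$ and $X'\sim\pi'$ with $|X-X'|\le\Lambda/\alpha$, as in \citet{kmp}. Given $A$, the set $A'=\{\dist(\cdot,A)\le\Lambda/\alpha\}$ has $\pi'(A')\ge\pi(A)$, and
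\[
\dist(X,A)\le\dist(X',A')+2(\Lambda/\alpha)\one_{X\notin A}.
\]
Since $\sigma_{\pi'}^2\le\lambda_{\pi'}\le1/\alpha$ and $\pi(A^c)\le h(A)$, taking $L^2$ norms gives $\sigma_\pi\le\alpha^{-1/2}+\sqrt2\Lambda/\alpha$. By Theorem~\ref{thm:geom}(ii),
\begin{align}
\label{eq:lip}
D_\pi\le C(1+1/\alpha)(1+\Lambda^2/\alpha).
\end{align}
A mixture of the Gaussians $\mathcal N(z,\varepsilon I)$ with $|z|\le r$ has this form with $\alpha=1/\varepsilon$ and $\Lambda=r/\varepsilon$. Thus $D_\pi\le C(1+r^2/\varepsilon)$ for $\varepsilon\le1$.

This is sharp. Take two equally weighted components centred at $\pm re_1$, with $r\ge1\ge\varepsilon$. The function $2x_1/r$, truncated at $\pm1$, has variance at least $1/2$ and Dirichlet energy at most $2e^{-r^2/(8\varepsilon)}$. Hence $c_\pi\ge\frac14e^{r^2/(8\varepsilon)}$. By Theorem~\ref{thm:geom}(i), the three quantities $D_\pi$, $\log(e+c_\pi)$ and $r^2/\varepsilon$ agree up to universal factors.
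\end{example}

\section{Convergence of the Wasserstein--Fisher--Rao gradient flow}
\label{sec:conv}

We can now state the main result. It does not use Assumption~\ref{ass:curv}.

\begin{theorem}[Characterisation of entropy contraction]
\label{thm:main}
There is a universal constant $C$ such that the following hold for every target $\pi$, in every dimension.
\begin{enumerate}[label=(\roman*)]
\item For all $t\ge0$, $\eta(t)\ge1-11(e^t/D_\pi)^{1/4}$. In particular, $\eta\equiv1$ if $D_\pi=\infty$.
\item If $D_\pi<\infty$, then for every initial density $\mu_0$ and all $t\ge1$,
\begin{align}
\label{eq:main}
J(\mu_t,\pi)\le CD_\pi^2\,e^{-2t}R(\mu_0,\pi).
\end{align}
\end{enumerate}
Consequently \eqref{eq:headline} holds and $t_{1/2}=\log D_\pi+O(1)$, both sides being infinite together.
\end{theorem}

The last sentence follows from (i) and (ii) because $R\le\KL\le J$, and because $\eta(t)\le1\le e^2D_\pi^2e^{-2t}$ for $t\le1$. We write $D=D_\pi$ in the proofs.

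\begin{proof}[Proof of (i)]
Suppose that $t\ge1$ and $\eta(t)=1-\delta$ with $\delta>0$. Given $A$, start the flow from $\pi(\cdot|A)$ and let $\nu=\mu_t=\pi S_t\one_A/Z$. Then $\KL(\nu||\pi)\le(1-\delta)h(A)$. By \eqref{eq:conseq}, $Z\ge\pi(A)$, and so
\[
\frac12\KL(\nu||\pi)-\int\log S_t\one_A\,d\nu=-\frac12\KL(\nu||\pi)-\log Z\le h(A).
\]
For $0<s\le1$, \eqref{eq:sandwich} and Proposition~\ref{prop:mono} now give
\[
-\int\log P_s\one_A\,d\nu\le-e^s\int\log S_s\one_A\,d\nu\le\frac{e^t-1}{1-e^{-s}}\,h(A)\le\frac{2e^t}{s}\,h(A).
\]
Lemma~\ref{lem:chain} with $B=2e^t$ yields $\delta^4\le4100\,e^t/D$. For $t<1$ we use $\eta(t)\ge\eta(1)$. The claim follows since $4100\,e<11^4$.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $f=\mu_0/\pi$ and $R=R(\mu_0,\pi)$. We may assume $R>0$.

\emph{Step 1: three preliminary estimates.} By Proposition~\ref{prop:mono} with $\kappa=0$ and $\nu=\pi$, condition \eqref{eq:partial} holds with $\delta=1$ and $B=D$. Lemma~\ref{lem:chain} gives
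\begin{align}
\label{eq:L2}
\|\log P_1\one_A\|_2\le CD\sqrt{h(A)}\qquad\text{whenever }h(A)\le4 .
\end{align}

Next, define $Q(F):=\|(F-1)_+\|_2^2+\|\log_-F\|_2^2$. By \eqref{eq:sandwich}, \eqref{eq:conseq} and the inequality $y^\theta-1\le\theta(y-1)$ for $0<\theta\le1$,
\begin{align}
\label{eq:parts}
(S_tF-1)_+\le e^{-t}P_t(F-1)_+,\qquad\log_-S_tF\le e^{-t}P_t\log_-F .
\end{align}
Both $\|F-1\|_2^2$ and $\|\log F\|_2^2$ are at most $Q(F)$. If $Q(F)<\infty$ and $\mu\propto\pi F$, we therefore have
\begin{align}
\label{eq:Q}
Q(S_tF)\le e^{-2t}Q(F),\qquad J(\mu,\pi)=\frac{\operatorname{Cov}_\pi(F,\log F)}{\int F\,d\pi}\le\frac{Q(F)}{\int F\,d\pi}.
\end{align}

Finally, $\sqrt f$ has mean $e^{-R/2}$ and variance $1-e^{-R}$ under $\pi$. By Cantelli's inequality, the set $A_0=\{f\ge e^{-R}/4\}$ satisfies $1/\pi(A_0)\le1+4(e^R-1)\le e^{4R}$. Using $f\ge\frac14e^{-R}\one_{A_0}$, we obtain
\begin{align}
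\label{eq:level}
h(A_0)\le4R,\qquad\log S_1f\ge-\frac{R+\log4}{e}+\log P_1\one_{A_0}.
\end{align}

\emph{Step 2: the case $R\le1$.} Here \eqref{eq:level} gives $S_1f\ge e^{-1}P_1\one_{A_0}$. Where $P_1\one_{A_0}<1/2$, it follows that $\log_-S_1f\le3|\log P_1\one_{A_0}|$. Elsewhere $S_1f\ge1/(2e)$, and by \eqref{eq:sandwich}
\[
\log_-S_1f\le2e(1-S_1f)_+\le2eP_1(1-f^{1/e})_+\le2eP_1|1-\sqrt f| .
\]
The function $y\mapsto(\sqrt y-1)_+^2$ is convex, so $(S_1f-1)_+^2\le(\sqrt{P_1f}-1)_+^2\le P_1(\sqrt f-1)^2$. Since $\|\sqrt f-1\|_2^2=2(1-e^{-R/2})\le R$, these bounds and \eqref{eq:L2} give $Q(S_1f)\le CD^2R$. Moreover, $\int S_tf\,d\pi\ge\int_{A_0}f^{e^{-t}}d\pi\ge e^{-5}/4$. Now \eqref{eq:main} follows from \eqref{eq:Q}.

\emph{Step 3: the case $R>1$, short times.} The argument of Step 2 would now produce $R^2$ in place of $R$, so we proceed differently. Restart the clock at time one, and put $g_t=S_{t+1}f$ and $\nu_t=\mu_{t+1}$. We must show that
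\begin{align}
\label{eq:goal}
J(\nu_t,\pi)\le CD^2Re^{-2t}\qquad\text{for all }t\ge0 .
\end{align}
By \eqref{eq:conseq}, $\|g_t\|_2\le1$. By \eqref{eq:level} and \eqref{eq:D}, $\int\log g_0\,d\pi\ge-5DR$. With $Z_t=\int g_t\,d\pi$, we deduce that
\[
0\ge\log Z_t\ge\int\log g_t\,d\pi\ge-5DRe^{-t}.
\]
Thus $\KL(\pi||\nu_t)\le5DRe^{-t}$ and $\KL(\nu_t||\pi)\le\log\int(g_t/Z_t)^2d\pi\le10DRe^{-t}$. This proves \eqref{eq:goal} when $e^t\le8eD$.

\emph{Step 4: recentring.} As $t\to\infty$, $e^t\int\log g_t\,d\pi$ increases to a limit $-X$, where $0\le X\le5DR$. Define
\[
F_t:=S_t(e^Xg_0),\qquad w_t:=e^t\log F_t=e^t\log g_t+X,\qquad z_t:=\log\int F_t\,d\pi .
\]
Then $\nu_t=e^{-z_t}F_t\pi$, and $\int w_t\,d\pi$ increases to $0$. For $r\ge t$ we have $e^tz_t\ge e^rz_r\ge\int w_r\,d\pi$, so $z_t\ge0$.

Let $s\ge0$, $y\in\real$ and $A=\{w_s\ge y\}$. Applying $S_1$ to $F_s\ge\exp(ye^{-s})\one_A$ gives
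\begin{align}
\label{eq:onestep}
w_{s+1}\ge y+e^{s+1}\log P_1\one_A .
\end{align}
Integration against $\pi$ yields $0\ge y-e^{s+1}Dh(A)$. In other words, $\pi(w_s\ge y)\le\exp(-y/(e^{s+1}D))$. Hence $\int\exp(w_s/(2e^{s+1}D))\,d\pi\le2$ and, by \eqref{eq:gibbs},
\begin{align}
\label{eq:tail}
\int(w_s)_+\,d\pi\le e^{s+1}D,\qquad\int w_s\,d\nu\le2e^{s+1}D\big(\KL(\nu||\pi)+\log2\big)
\end{align}
for every $\nu$ of finite entropy.

Next apply Proposition~\ref{prop:mono} with $\kappa=1$ to $g_0$, at times $0<s\le t$. Drop the entropy term at time $s$, and bound $e^t-1$ by $e^t$. The result is
\begin{align}
\label{eq:M}
\int w_t\,d\nu\le\frac{e^t}{2}\KL(\nu||\pi)+e^{-s}X+(1-e^{-s})\int w_s\,d\nu .
\end{align}
Taking $\nu=\pi$ and letting $t\to\infty$ shows that
\begin{align}
\label{eq:mean}
\int w_s\,d\pi\ge-\frac{X}{e^s-1}.
\end{align}

\emph{Step 5: intermediate times.} Let $e^t>8eD$ and choose $s$ with $e^s=e^t/(8eD)$, so that $2e^{s+1}D=e^t/4$. Take $\nu=\nu_t$ in \eqref{eq:M} and \eqref{eq:tail}. Since $\int w_t\,d\nu_t=e^t(\KL(\nu_t||\pi)+z_t)$, the entropy terms on the right can be absorbed, leaving
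\[
\frac14\KL(\nu_t||\pi)+z_t\le8eDXe^{-2t}+\frac{\log2}{4}.
\]
By \eqref{eq:mean}, $\KL(\pi||\nu_t)=z_t-e^{-t}\int w_t\,d\pi\le z_t+2Xe^{-2t}$. Therefore
\begin{align}
\label{eq:inter}
J(\nu_t,\pi)+z_t\le C(D^2Re^{-2t}+1)\qquad\text{whenever }e^t>8eD .
\end{align}
Define $t_1$ by $e^{t_1}=e^5D\sqrt R$. Step 3 and \eqref{eq:inter} prove \eqref{eq:goal} for all $t\le t_1$.

\emph{Step 6: long times.} We claim that $Q(F_{t_1})\le C$. Since $e^{t_1-1}>8eD$, \eqref{eq:inter} gives $z_{t_1-1}\le C$, and so $\|F_{t_1}\|_2\le C$ by \eqref{eq:conseq}.

For the negative part, choose $s$ with $e^s=2\sqrt R$. By \eqref{eq:tail} and \eqref{eq:mean}, $\int(w_s)_-\,d\pi\le11D\sqrt R$. The set $A=\{w_s\ge-22D\sqrt R\}$ thus has $\pi(A)\ge1/2$, and \eqref{eq:onestep} with \eqref{eq:L2} gives $\|(w_{s+1})_-\|_2\le CD\sqrt R$. By \eqref{eq:parts}, $\|(w_t)_-\|_2$ is non-increasing in $t$. As $s+1\le t_1$, we get $\|\log_-F_{t_1}\|_2\le CD\sqrt Re^{-t_1}\le C$, which proves the claim.

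Since $z_t\ge0$, \eqref{eq:Q} now gives $J(\nu_t,\pi)\le Q(F_t)\le Ce^{-2(t-t_1)}$ for $t\ge t_1$. This is \eqref{eq:goal}.
\end{proof}

We draw two sets of consequences. The first compares the WFR flow with the W flow.

\begin{corollary}[Size of the acceleration]
\label{cor:speed}
For every target,
\[
\log\log(e+c_\pi)-C\le t_{1/2}\le\log\big(1+t^\W_{1/2}\big)+C\le\log(1+\lambda_\pi)+C .
\]
\end{corollary}

\begin{proof}
The first inequality follows from Theorem~\ref{thm:main} and Theorem~\ref{thm:geom}(i), and the last from $\eta^\W(t)\le e^{-2t/\lambda_\pi}$. For the middle one, suppose that $t=1+t_{1/2}^\W$ is finite, and let $\nu=\pi P_t\one_A/\pi(A)$. Then $\KL(\nu||\pi)\le h(A)/2$ and $\frac12\KL(\nu||\pi)-\int\log P_t\one_A\,d\nu\le h(A)$. Proposition~\ref{prop:mono} with $\kappa=0$ gives \eqref{eq:partial} with $\delta=1/2$ and $B=t$. Hence $D_\pi\le Ct$ by Lemma~\ref{lem:chain}.
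\end{proof}

The lower bound is attained by the two-component mixtures of Example~\ref{ex:mix}, for which $t_{1/2}=\log(r^2/\varepsilon)+O(1)$. Part (ii) of the next corollary shows that every log-concave target attains the upper bound.

\begin{corollary}[Geometric criteria]
\label{cor:geom}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Under Assumption~\ref{ass:curv}, $\eta(t)\to0$ if and only if $c_\pi<\infty$ and $\int e^{a|x|^2}d\pi<\infty$ for some $a>0$. In that case, for every $\mu_0$ and all $t\ge1$,
\[
J(\mu_t,\pi)\le C\big(1+(1+K)\sigma_\pi^2+\ell\sigma_\pi\big)^2e^{-2t}R(\mu_0,\pi).
\]
\item If $V_\pi$ is convex, then $t_{1/2}=\log(1+\lambda_\pi)+O(1)$.
\item If $\nabla^2V_\pi$ is bounded below, the half-lives for the product targets $\pi^{\otimes n}$ are bounded in $n$ if and only if $\pi$ satisfies Talagrand's inequality.
\end{enumerate}
\end{corollary}

\begin{proof}
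Part (i) combines Theorems~\ref{thm:geom} and~\ref{thm:main}. For log-concave $\pi$, \citet{milman} shows that the concentration bound \eqref{eq:conc} implies $\lambda_\pi\le C\sigma_\pi^2$. With Theorem~\ref{thm:geom}(i) this gives the lower bound in (ii), and Corollary~\ref{cor:speed} gives the upper bound. In (iii) all the products satisfy Assumption~\ref{ass:curv} with the same $K$ and $\ell=0$. Their half-lives are therefore bounded exactly when $\sup_n\sigma_{\pi^{\otimes n}}<\infty$. Talagrand's inequality implies this because it tensorises \citep{talagrand}. Conversely, \citet{gozlan} shows that \eqref{eq:conc} for all products, with a common constant, implies Talagrand's inequality.
\end{proof}

\begin{example}[Neither component contracts]
\label{ex:neither}
Oscillating potentials are a classical way to separate functional inequalities \citep{cg}. Let $V_\pi$ be even on $\real$, with $V_\pi'(x)=(3x-x^3)/2$ on $[0,1]$ and
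\[
V_\pi'(x)=1+x\sin^2(\log x)\qquad\text{for }x\ge1 .
\]
Then $V_\pi\in C^2$ and $|V_\pi''|\le2$, and integration shows that $V_\pi(x)-\frac{2-\sqrt2}{8}x^2$ is bounded below. Since $V_\pi'\ge1$ on $[1,\infty)$, Muckenhoupt's criterion gives $c_\pi<\infty$ \citep[Section 4.5]{bgl}. By Theorem~\ref{thm:geom}(iii), $D_\pi<\infty$, so $\eta(t)\le CD_\pi^2e^{-2t}$.

Now let $x_k\to\infty$ be zeros of $\sin(\log x)$, so that $|V_\pi'(y)|\le1+2|y-x_k|$ for all $y$. Start the Langevin diffusion $(Y_t)$ from $\mu_0=\mathcal N(x_k,1)$ and fix $t$. By Gr\"onwall's lemma, $\mathbb E|Y_t-x_k|^2$ is bounded in $k$. Hence $\mathbb EV_\pi(Y_t)-V_\pi(x_k)$ is bounded, and the differential entropy of $Y_t$ is bounded above. It follows that $\KL(\mu_t^\W||\pi)-V_\pi(x_k)$ is bounded below, while $\KL(\mu_0||\pi)-V_\pi(x_k)$ is bounded. Letting $k\to\infty$ gives $\eta^\W\equiv1$, and we have already seen that $\eta^\FR\equiv1$.

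Both terms on the right of \eqref{eq:diss} are also bounded in $k$ at $\mu_0$. So no inequality $\frac{d}{dt}\KL\le-c\,\KL$ with $c>0$ holds for this target.
\end{example}

\begin{remark}[The exponent two is optimal]
\label{rem:gauss}
Let $\pi=\mathcal N(0,1/\alpha)$ with $\alpha\le1$. Half-lines show that $\sigma_\pi^2=1/\alpha$, so $D_\pi$ is comparable to $1/\alpha$. Gaussian solutions $\mathcal N(m_t,v_t)$ of \eqref{eq:wfr} satisfy $\dot m=-\alpha(1+v)m$ and $\dot v=(2+v)(1-\alpha v)$ \citep[see][]{lmtz}. Solving these equations, then letting $m_0\to\infty$ and $v_0\to0$, gives
\[
\eta(t)\ge\left(\frac{(1+2\alpha)e^{\alpha t}}{1+2\alpha e^{(1+2\alpha)t}}\right)^2 .
\]
At $t=\log(1/(2\alpha))+r$, the right-hand side tends to $(1+e^r)^{-2}$ as $\alpha\to0$. The power $2$ in \eqref{eq:headline} therefore cannot be increased.
\end{remark}

\begin{remark}[Comparison with \eqref{eq:cp}]
Suppose only that $\nabla^2V_\pi\succeq\alpha_\pi I$ with $\alpha_\pi>0$, so that $D_\pi\le C(1+1/\alpha_\pi)$. We may apply \eqref{eq:main} on $[0,t]$, or else use the LSI on $[0,t-1]$ and \eqref{eq:main} on $[t-1,t]$. For $t\ge1$ this gives
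\[
J(\mu_t,\pi)\le C(1+1/\alpha_\pi)^2e^{-2\max(1,\alpha_\pi)(t-1)}\KL(\mu_0||\pi).
\]
At the price of a prefactor, the rate is at least that of \eqref{eq:cp}, and $\mu_0$ need not be log-concave.
\end{remark}

\section{Discussion}

For the WFR flow, the role of the Log-Sobolev constant is played by $D_\pi$, but it enters in a different way. The Log-Sobolev constant sets the rate of the W flow. The constant $D_\pi$ sets a waiting time $\log D_\pi$, before which the worst initial distributions make almost no progress and after which all of them converge at rate at least two. This makes precise the division of labour between exploration and selection: diffusion has only to place an exponentially small mass on each part of the target, and birth--death then removes the exponent in logarithmic time. It also shows that convergence is not independent of the barriers, since their height enters the waiting time through its logarithm.

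Some questions remain. We have not optimised the universal constants or the power $1/4$ in \eqref{eq:headline}. For a fixed target, $\eta$ can decay faster than $e^{-2t}$, and we have not identified its exact exponent. Theorem~\ref{thm:main}(i) is a worst-case statement, so individual solutions may converge quickly even when $D_\pi=\infty$.

Finally, all our results concern the mean-field equation. A system of $N$ equally weighted particles cannot represent a mass below $1/N$, while the mechanism above uses masses that are exponentially small in $D_\pi$. We make no claim about the cost of a particle approximation.

\appendix

\section{Deferred proofs}

\subsection{Proof of Lemma~\ref{lem:basic}}
\label{app:basic}

By a weak solution we mean a function in $C([0,\infty);L^2(\pi))\cap L^2_{\rm loc}([0,\infty);H^1)$ which satisfies the equation in the dual of $H^1$. Let $\phi(y)=-y\log y$ and suppose that $1/c\le f\le c$. Replace $\phi$ outside $[1/c,c]$ by a globally Lipschitz function. The modified equation has a unique weak solution. Testing with the positive part of a difference and applying Gr\"onwall's lemma gives a comparison principle. The constants $1/c$ and $c$ are a subsolution and a supersolution, so the solution stays in $[1/c,c]$ and solves \eqref{eq:unnorm}. The same test compares any bounded non-negative subsolution of \eqref{eq:unnorm} with any supersolution that is bounded and bounded away from zero. Order preservation, the semigroup property and the scaling relation on $\cB$ follow.

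With $\theta=e^{-t}$, the function $v=(P_tf)^\theta$ satisfies
\[
\partial_tv-\cL v-\phi(v)=\theta(1-\theta)v|\nabla\log P_tf|^2\ge0,
\]
which gives the upper bound in \eqref{eq:sandwich}. For fixed $t$, $s\le t$ and $\theta=e^{s-t}$, the function $v_s=(S_sf)^\theta$ satisfies $\partial_sv-\cL v=\theta(1-\theta)v|\nabla\log S_sf|^2\ge0$. Hence $v_t\ge P_tv_0$, which is the lower bound.

Since $\phi(a+b)\le\phi(a)+\phi(b)$, a sum of solutions is a supersolution. Thus $S_tf\le S_tg+S_t(|f-g|+\epsilon)$ for $f,g\in\cB$ and $\epsilon>0$. By \eqref{eq:sandwich} and symmetry,
\[
|S_tf-S_tg|\le(P_t|f-g|)^{e^{-t}},\qquad\text{so}\qquad\|S_tf-S_tg\|_{e^t}\le\|f-g\|_1^{e^{-t}} .
\]
As $\cB$ is dense among the non-negative functions in $L^1(\pi)$, the operator $S_t$ extends uniquely and the properties above pass to the limit. So does the equation for $t>0$, because the convergence holds in $L^{e^t}(\pi)$.

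If $f_t$ is a bounded non-negative weak solution, comparison gives $f_t\le S_t(f_0+\epsilon)\le f_t+\epsilon^{e^{-t}}$, and therefore $f_t=S_tf_0$. Finally, the KL is non-increasing for data in $\cB$ by \eqref{eq:diss}. For general $f$ of finite entropy, truncate $f$ to $[1/N,N]$ and let $N\to\infty$. The initial entropies converge by dominated convergence, and the KL at time $t$ is lower semicontinuous. \qed

\subsection{Regularity and approximation in Proposition~\ref{prop:mono}}
\label{app:mono}

Let $f\in\cB$ lie in the domain of $\cL$ with $\cL f$ bounded, and work on a finite time interval. The difference quotients $(f_{t+\epsilon}-f_t)/\epsilon$ solve linear equations $\partial_tq=\cL q+a_\epsilon q$. The coefficients $a_\epsilon$ are uniformly bounded and converge in measure to $-\kappa(1+\log f_t)$. The initial values converge in $L^2(\pi)$ to the bounded function $\cL f-\kappa f\log f$. Hence $\partial_tf_t$ is the weak solution of the limiting linear equation. In particular it is bounded and belongs to $C(L^2)\cap L^2(H^1)$. The same is then true of $u=\log f_t$, of $n=\partial_tf_t/f_t$ and of $m$.

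The equation for $u$ holds against bounded test functions in $H^1$, and it may be differentiated in time because $n\in L^2(H^1)$. This gives the identities for $\Box u$, $\Box n$ and $\Box m$ in the same weak sense. They show that $\partial_tm\in L^2((H^1)')+L^1(L^1)$. Since $m$ is bounded, mollification in time justifies the formula for $E'$.

For arbitrary $f\in\cB$ with $\|f\|_2\le1$, use $f^k=k(k-\cL)^{-1}f$. These functions obey the same pointwise and $L^2$ bounds as $f$, they converge to $f$ in $L^2(\pi)$, and $\cL f^k=k(f^k-f)$ is bounded. The conclusion passes to the limit by bounded convergence. For general $f$, use $(1-\epsilon)\min(f,N)+\epsilon$, whose $L^2$ norm is at most one. Let $N\to\infty$, remove the factor $1-\epsilon$ by the scaling relation, and let $\epsilon\to0$. Both limits follow from monotone convergence, since $\int\log(1+F)\,d\nu<\infty$ for every non-negative $F\in L^1(\pi)$ by \eqref{eq:gibbs}. \qed

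\subsection{Proof of Lemma~\ref{lem:chain}}
\label{app:chain}

Condition \eqref{eq:partial} also holds when $\pi(A)=1$, with $\nu=\pi$. Put $\beta=1-\delta/2$. We first describe a single step. Let $H>0$, $h(A)\le H$ and $0<s\le1$, and define
\begin{align}
\label{eq:step}
a=H+\log\frac4\delta,\qquad M=\frac{4Ba}{\delta s},\qquad A'=\{P_s\one_A\ge e^{-M}\}.
\end{align}
We claim that $h(A')\le\beta H$. Let $\nu$ be given by \eqref{eq:partial}. Markov's inequality gives $1-\nu(A')\le BH/(sM)=\delta H/(4a)$. Applying \eqref{eq:gibbs} to $\psi=-a(1-\one_{A'})$, we find
\[
\log\big(\pi(A')+e^{-a}(1-\pi(A'))\big)\ge-\frac{\delta H}{4}-(1-\delta)H=-\beta H+\frac{\delta H}{4}.
\]
The left-hand side is strictly increasing in $\pi(A')$. At $\pi(A')=e^{-\beta H}$ it is at most $-\beta H+e^{\beta H-a}H\le-\beta H+\delta H/4$. This proves the claim.

Now fix $A$ with $h=h(A)\in(0,\infty)$, and let $\gamma=\beta^{1/4}$. Iterate the step from $A_0=A$, with $H_k=\beta^kh$ and $s_k=(1-\gamma)\gamma^k$. We obtain sets $A_k$ with
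\[
h(A_k)\le H_k,\qquad P_{s_k}\one_{A_k}\ge e^{-M_k}\one_{A_{k+1}},
\]
where $M_k$ is given by \eqref{eq:step}. Let $N_k=M_0+\dots+M_{k-1}$. Since $s_0+\dots+s_{k-1}=1-\gamma^k$, we have $P_1\one_A\ge e^{-N_k}P_{\gamma^k}\one_{A_k}$. Thus $Y=-\log P_1\one_A$ satisfies
\[
\pi(Y>N_k+\log2)\le\pi\big(P_{\gamma^k}\one_{A_k^c}>1/2\big)\le2\pi(A_k^c)\le2\min(1,H_k).
\]
Moreover $\min(Y,\log2)\le2P_1\one_{A^c}$ and $N_k\to\infty$, so
\[
Y\le2P_1\one_{A^c}+\sum_{k\ge0}M_k\one_{\{Y>N_k+\log2\}} .
\]
Let $p\in\{1,2\}$ and $\bar h=\max(h,h^{1/p})$. The first term has $L^p$ norm at most $2\bar h$. Using $\max(H_k,H_k^{1/p})\le\gamma^{2k}\bar h$ and $1+\log(4/\delta)\le4/\delta$, we bound the norm of the $k$th term of the sum by
\[
\frac{8B}{\delta s_k}\left(H_k+H_k^{1/p}\log\frac4\delta\right)\le\frac{32B\gamma^k}{\delta^2(1-\gamma)}\,\bar h .
\]
Since $1-\gamma\ge\delta/8$, these bounds sum to at most $2048B\delta^{-4}\bar h$. \qed

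\subsection{Proof of Theorem~\ref{thm:geom}}
\label{app:geom}

\emph{Part (i).} Assume $D_\pi<\infty$. We use the integrated maximum principle \citep{grig}. Let $\rho=\min(\dist(\cdot,A),N)$, $\xi=\rho^2/(2(t+\epsilon))$ and $F=P_t\one_A$. Then
\[
\frac{d}{dt}\int F^2e^\xi d\pi=\int e^\xi\big(F^2\partial_t\xi-2F\nabla F\cdot\nabla\xi-2|\nabla F|^2\big)d\pi\le\int F^2e^\xi\Big(\partial_t\xi+\frac12|\nabla\xi|^2\Big)d\pi\le0 .
\]
Letting $\epsilon\to0$ gives $\int(P_1\one_A)^2e^{\rho^2/2}d\pi\le\pi(A)$. By Jensen's inequality, $\frac12\int\rho^2d\pi\le(2D_\pi-1)h(A)$. Letting $N\to\infty$ proves the first claim.

If $1/2\le\pi(A)<1$, then $h(A)\le2\pi(A^c)$. Jensen's inequality on $A^c$ gives
\[
\frac{1}{\pi(A^c)}\int_{A^c}P_1\one_A\,d\pi\ge\exp\left(-\frac{D_\pi h(A)}{\pi(A^c)}\right)\ge e^{-2D_\pi}.
\]
So the reversible kernel $P_1$ has conductance $\Phi\ge e^{-2D_\pi}$. By the Cheeger inequality of \citet{ls}, its spectral gap $1-e^{-1/c_\pi}$ is at least $\Phi^2/8$. Hence $c_\pi\le8e^{4D_\pi}$.

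\emph{Part (ii).} We first prove a Harnack inequality of the type introduced by \citet{wang}, using the coupling of \citet{atw}. With $r=|x-y|>0$, it reads
\begin{align}
\label{eq:harnack}
(P_1\one_A(x))^2\le P_1\one_A(y)\exp\big(2(1+K)r^2+2\ell r\big).
\end{align}
Let $X$ be the Langevin diffusion from $x$, which does not explode under Assumption~\ref{ass:curv}. Let $Y$ start from $y$ with the same noise, and give it an extra drift of size $v=r+2(Kr+\ell)$ directed towards $X$ until the two meet. Afterwards let $Y=X$. While $0<|X-Y|\le r$, the distance decreases at speed at least $r+Kr+\ell$. The processes therefore meet by time $s=r/(r+Kr+\ell)\le1$.

By Girsanov's theorem, $Y$ is a Langevin diffusion under the density $G=\exp(-M-\langle M\rangle/2)$, where $M$ is the terminal value of a martingale with $\langle M\rangle\le v^2s/2\le2r(r+Kr+\ell)$. In particular $\mathbb EG^{-1}\le e^{v^2s/2}$. Since $X_1=Y_1$, the Cauchy--Schwarz inequality gives $(\mathbb E\one_A(X_1))^2\le\mathbb E[G\one_A(Y_1)]\,\mathbb EG^{-1}$, which proves \eqref{eq:harnack}.

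Now let $p=\pi(A)$, $h=h(A)$, $F=P_1\one_A$ and $E=\{F\ge p/2\}$. Since $F\le1$ and $\int F\,d\pi=p$, we have $\pi(E)\ge p/(2-p)\ge p^2$. Hence $\pi(E^c)\le h(E)\le2h$. Applying \eqref{eq:harnack} with $x\in E$ and $y\notin E$, we see that everywhere
\[
-\log F\le-2\log\max(F,p/2)+2(1+K)\dist(\cdot,E)^2+2\ell\dist(\cdot,E).
\]
By convexity of $-\log$ on $[p/2,1]$, we have $-\log\max(F,p/2)\le\frac{1-F}{1-p/2}\log\frac2p$. As $\frac{1-p}{1-p/2}\le\min(1,2h)$, the first term integrates to at most $2(1+2\log2)h\le5h$. For the other two, \eqref{eq:sigma} gives $\int\dist(\cdot,E)^2d\pi\le4\sigma_\pi^2h$, and then $\int\dist(\cdot,E)\,d\pi\le\sqrt8\,\sigma_\pi h$ by Cauchy--Schwarz. Adding the three bounds proves (ii).

\emph{Part (iii).} If $D_\pi<\infty$, then $c_\pi$ and $\sigma_\pi$ are finite by (i), and \eqref{eq:conc} with $G$ a ball gives the Gaussian moment.

Conversely, suppose that $c_\pi<\infty$ and $M=\int e^{a|x|^2}d\pi<\infty$. Let $\rho=\dist(\cdot,A)$. If $\pi(A)\ge1/2$, then $(\int\rho\,d\pi)^2\le\frac12\int\rho^2d\pi$ because $\rho$ vanishes on $A$. Therefore
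\[
\int\rho^2d\pi\le2\Var_\pi(\rho)\le2c_\pi\pi(A^c)\le2c_\pi h(A).
\]
If $\pi(A)<1/2$, we use $\pi(A)\le Me^{-a\rho(0)^2}$ to obtain $\int\rho^2d\pi\le2\int|x|^2d\pi+2(h(A)+\log M)/a$. This is at most a fixed multiple of $h(A)$, since $h(A)\ge\log2$. Hence $\sigma_\pi<\infty$, and $D_\pi<\infty$ by (ii). \qed

\end{document}
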